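# The Price In Volume Of Accurate Conditional Coverage For Nonlinear Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a $d$-dimensional state space, the coverage probability of Polonik and Yao's minimum volume predictor converges at about the rate $n^{-2/(d+4)}$. We determine how far this rate can be improved for one-step prediction in an autoregression with a bounded regression function of smoothness two and additive i.i.d. noise. The noise density is unknown, smooth and positive, with all moments finite and a standard information bound. For $0<\beta\le1/2$, the infimum of the asymptotic volumes compatible with a two-sided coverage error $O_P(n^{-\beta})$ is a step function of $\beta$, given by a moment problem. With bounded volume, the rate $n^{-1/2}$ is attainable in every dimension and cannot be beaten. For normal or logistic noise, the optimal coverage error with $k$ intervals is of order $n^{-4k/(d+4)}+n^{-1/2}$, and the rate $n^{-1/2}$ is compatible with minimum volume if and only if $d\le4$. At level $\alpha$, the volume it requires grows like $\alpha\sqrt{2d}$ for standard normal noise and like $4\alpha\log d$ for standard logistic noise.

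**Keywords:** Conditional coverage, curse of dimensionality, Markov moment problem, minimax lower bound, minimum volume predictor, nonlinear time series.

## 1 Introduction

A predictive region should be small, and its probability of containing the next observation should be close to the announced value. Polonik and Yao (2000) estimate the conditional minimum volume predictor (MV-predictor) by kernel smoothing. Their Theorem 3.4 gives asymptotic normality of its actual coverage probability at a fixed state. The error is of order $(nh^d)^{-1/2}$, which for their bandwidth $h$ is $n^{-2/(d+4)}$ up to a power of $\log\log n$. Without further structure, this power of $n$ cannot be improved by regions of bounded volume (Theorem 3.2(iv) below). Their simulated models, however, are autoregressions with additive noise. In such a model the centre of the region can still be estimated only at the rate $n^{-2/(d+4)}$. It is less clear that the coverage probability must suffer in the same way.

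The accuracy of conditional coverage was studied by Beran (1992) in parametric models, where the rate usually cannot exceed $n^{-1/2}$. For nonparametric rates see Lei and Wasserman (2014), He and Yang (2026) and Ohn (2026). A noise distribution can be estimated from residuals at the rate $n^{-1/2}$ if the regression function is smooth enough relative to the dimension (Akritas and Van Keilegom 2001, Müller, Schick and Wefelmeyer 2009). It is also familiar that a small error in the centre of a symmetric interval has only a second order effect; see Lei *et al.* (2018) and Zhai, Cheng and Wu (2026). We cancel further orders, in the spirit of the higher order orthogonality of Mackey, Syrgkanis and Zadik (2018). The resulting extremal problem is a Markov moment problem, and our duality and sign change arguments come from that theory (Karlin and Studden 1966, Krein and Nudelman 1977).

Our main result is the exact relation between the coverage rate and the asymptotic volume. The lower bound applies to all predictive regions, even if the noise density is known. The matching construction uses past forecast errors and does not know the density. It gives the rate $n^{-1/2}$ for every dimension and every positive degree of smoothness. For a family of densities that includes the normal and the logistic, we also find the exact number of intervals needed, and obtain a central limit theorem with an effective sample size of order $n$ in place of $nh^d$. We know of no earlier result giving this relation.

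§2 introduces flat sets and the estimator. The main results are stated in §3 and evaluated for two noise distributions in §4. All proofs are in the Appendix.

## 2 Methodology

We observe $(X_t,Y_t)$, $1\le t\le n$, from the stationary model
$$Y_t=m(X_t)+\varepsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d}),\tag{2.1}$$
where $\varepsilon_t$ is independent of the past and has distribution $G$ with density $g$. Fix $\alpha\in(0,1)$ and $x\in\mathbf R^d$. A *predictor* is a Borel set $\widehat\Omega\subset\mathbf R$ computed from the data. Its actual coverage probability at $x$ is
$$\tilde\alpha=G\{\widehat\Omega-m(x)\}.$$
We write $|A|$ for the Lebesgue measure of $A$, and $\mathcal I_k$ for the class of unions of at most $k$ intervals, bounded or not.

### 2.1 A toy model

Let the noise be standard logistic and $\alpha=0.9$. If a set $A$ is placed around a point forecast with error $u$, its coverage is $G(A+u)$. Table 1 compares the shortest interval $A_1\approx[-2.94,2.94]$ with
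$$A_2\approx[-4.05,-0.13]\cup[0.13,4.05].$$
As $A_2$ moves, the mass lost in the tails is offset by the gap leaving the mode. Its coverage error is of order $u^4$, against $u^2$ for $A_1$.

Table 1: Coverage $G(A+u)$, computed with unrounded endpoints.

| Set | Volume | $u=0$ | $u=0.25$ | $u=0.5$ | $u=1$ |
|---|---|---|---|---|---|
| $A_1$ | 5.89 | 0.9000 | 0.8973 | 0.8892 | 0.8558 |
| $A_2$ | 7.83 | 0.9000 | 0.9000 | 0.8998 | 0.8965 |

### 2.2 Flat predictive regions

For an integer $r\ge1$ put
$$\Gamma=(g,g',\dots,g^{(r-1)})^T,\qquad \Psi(A)=\int_A\Gamma,\qquad z_0=(\alpha,0,\dots,0)^T.$$
The coordinates of $\Psi(A)$, numbered from $0$ to $r-1$, are the derivatives of $u\mapsto G(A+u)$ at zero.

**Definition 2.1** *A Borel set $A$ is* $r$-flat *if $\Psi(A)=z_0$. We write*
$$V_r=\inf\{|A|:\ A\text{ is }r\text{-flat}\}.$$
*An $r$-flat set is* regular *if it is a finite union of disjoint nondegenerate compact intervals and the values of $\Gamma$ at its endpoints span $\mathbf R^r$.*

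Choose $\lambda>0$ and $M$ with $\{g>\lambda\}\subset M\subset\{g\ge\lambda\}$ and $G(M)=\alpha$. Then $m(x)+M$ is an MV-predictor, and $V_1=|M|$.

### 2.3 Estimation

Suppose that $m$ has known smoothness $s>0$, and put
$$\delta_n=n^{-s/(2s+d)}.$$
The case $s=2$ corresponds to Polonik and Yao (2000). Fix a cube $D$ containing $x$. For $l=1,2,4,\dots$, divide $D$ into $\lceil l^{1/(2s+d)}\rceil^d$ congruent cells. On each cell, fit a polynomial of degree $\lceil s\rceil-1$ by least squares, using the pairs up to time $l$ that fall in it. Call the result $\widehat m_t$ for $l\le t<2l$.

Let $T=\{\sqrt n<t\le n:X_t\in D\}$, let $N$ be its size, and define
$$e_t=Y_t-\widehat m_{t-1}(X_t),\qquad \widehat G(C)=\frac1N\sum_{t\in T}1_C(e_t).$$
With $\eta=\max(\delta_n,n^{-1/(2r)})$, choose
$$\widehat A\in\operatorname*{argmin}_{C\in\mathcal I_k}\Big\{|C|:\ \max_{0\le j<r}|\widehat G(C+j\eta)-\alpha|\le\frac1{\sqrt n\log n}\Big\},\tag{2.2}$$
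and set $\widehat M_{r,k}=\widehat m_n(x)+\widehat A$. If $N=0$ or no set is feasible, take $\widehat A=\emptyset$. Otherwise the minimum is attained, since the endpoints may be restricted to the points $e_t-j\eta$.

**Remark 2.2** The forecast errors are contaminated by the error in $\widehat m$, so $\widehat G$ need not be within $O_P(n^{-1/2})$ of $G$. We do not correct for this. Averaging over shifts is an invertible operation on polynomials, so flatness for the forecast errors carries over to the noise.

## 3 Theoretical properties

We assume throughout that the random quantities considered are measurable and that the following conditions hold.

(C1) The density $g$ is positive and infinitely differentiable, with integrable derivatives. It has mean zero and finite moments of all orders. On every bounded set of values of $u$, $\int g(y)\log\{g(y)/g(y+u)\}\,dy\le cu^2$ for some constant $c$.

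(C2) The function $m$ belongs to $\mathcal H$, a ball of positive radius about zero in the Hölder space of order $s$ on $\mathbf R^d$. The norm bounds $m$, its derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of exponent $s+1-\lceil s\rceil$ of the highest of these.

Some statements also use the following condition.

(P) For every $j\ge0$, each nonzero linear combination of $g,g',\dots,g^{(j)}$ has at most $j$ real zeros, counted with multiplicity.

The normal, logistic and centred Gumbel densities satisfy (C1) and (P). For their standard forms, $g^{(j)}/g$ is a polynomial of degree $j$ in $y$, in $(1+e^{-y})^{-1}$ and in $e^{-y}$, respectively.

We require rates to be uniform in $m$ and stable under small changes of $g$. An *admissible sequence* is a sequence of models (2.1) with arbitrary $m_n\in\mathcal H$ and noise densities
$$g_n=g+n^{-1/2}(g_*-g),$$
where $g_*$ is either $g$ or a fixed smooth density of compact support. A predictor has *accuracy* $O(a_n)$ if $\tilde\alpha-\alpha=O_P(a_n)$ along every admissible sequence, with $\tilde\alpha$ computed in the $n$th model. Accuracy $o(a_n)$ is defined likewise. A predictor has *asymptotic volume at most $V$* if $|\widehat\Omega|\le V+o_P(1)$ along every admissible sequence.

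**Theorem 3.1 (Flat sets)**

(i) *$V_r$ is finite and is the infimum of the volumes of regular $r$-flat sets.*

(ii) *$V_1=V_2$. If $g'\ne0$ on $\{g=\lambda\}$, then $\{g\ge\lambda\}$ is a regular $2$-flat set and $V_2<V_3$.*

(iii) *Suppose that* (P) *holds. For every $k\ge1$ there is a regular $2k$-flat set $A_k$, consisting of exactly $k$ intervals, with*
$$|A_k|=V_{2k-1}=V_{2k}<V_{2k+1}.$$
*Up to null sets, it is the only $(2k-1)$-flat set of this volume. No member of $\mathcal I_k$ is $(2k+1)$-flat.*

**Theorem 3.2 (Lower bounds)**

(i) *If a predictor has accuracy $o(\delta_n^{r-1})$, then $|\widehat\Omega|\ge V_r-o_P(1)$ in the model $(m,g)$, for every $m$ in the interior of $\mathcal H$.*

(ii) *Under* (P), *no predictor with values in $\mathcal I_k$ has accuracy $o(\delta_n^{2k})$.*

(iii) *If a predictor has accuracy $o(n^{-1/2})$, then $|\widehat\Omega|\to\infty$ in probability in the model $(0,g)$, and the predictor does not take its values in any fixed $\mathcal I_k$.*

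(iv) *The conclusions of* (iii) *also hold if the coverage error at $x$ is $o_P(\delta_n)$ along every sequence of stationary Markov processes of order $d$ with transition densities*
$$g_n(y|z)=g(y)+b_n(z)\{g_*(y)-g(y)\},\qquad b_n\in\mathcal H,\quad 0\le b_n\le\tfrac12.\tag{3.1}$$

Parts (i) and (ii) use only sequences with $g_n=g$, so they hold when the noise density is known.

**Theorem 3.3 (Attainability and asymptotic normality)**
*Suppose that $\mathcal I_k$ contains a regular $r$-flat set $A$. Then $\widehat M_{r,k}$ has accuracy $O(\delta_n^r+n^{-1/2})$ and asymptotic volume at most $|A|$.*

*Suppose also that $r>1+d/(2s)$ and that $A$ is, up to null sets, the only $r$-flat member of $\mathcal I_k$ of volume at most $|A|$. Then, along every admissible sequence,*
$$\sqrt N\,(\tilde\alpha-\alpha)\xrightarrow{d}\mathcal N\big(0,\alpha(1-\alpha)\big).\tag{3.2}$$
*Here $N/n=P(X_1\in D)+o_P(1)$, and $P(X_1\in D)$ is bounded away from zero.*

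Under (P), both conditions on $A$ hold with $k=\lceil r/2\rceil$ and $A=A_k$. Together, the three theorems give the main result.

**Corollary 3.4 (The price of accuracy)**
*Let $0<\beta\le1/2$ and $r=\lceil\beta(2s+d)/s\rceil$.*

(i) *The infimum of the asymptotic volumes of predictors with accuracy $O(n^{-\beta})$ equals $V_r$.*

(ii) *Under* (P), *the infimum is attained with $\lceil r/2\rceil$ intervals. Fewer intervals cannot give this accuracy at any volume.*

(iii) *Under* (P), *the optimal accuracy of predictors with values in $\mathcal I_k$ is of order $\delta_n^{2k}+n^{-1/2}$.*

**Remark 3.5** (a) Let $s=2$ and $g'\ne0$ on $\{g=\lambda\}$. At asymptotically minimum volume, the rate $n^{-2/(d+4)}$ can be improved to $n^{-4/(d+4)}+n^{-1/2}$ and no further. For $d>4$, any further gain, however slight, costs at least the fixed volume $V_3-V_2$.

(b) Suppose that a predictor has accuracy $o(\delta_n)$, and that $\widehat\Omega-m(x)$ converges to an interval $[a,b]$ at an interior point $m$ of $\mathcal H$. The proof of Theorem 3.2(i) shows that $g(a)=g(b)$. For a strictly unimodal density this identifies the shortest interval. Thus an equal-tailed interval, whenever it differs from the shortest one, cannot be estimated with this accuracy.

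(c) Like Theorem 3.4 of Polonik and Yao, these results concern the two-sided error. If only $\tilde\alpha\ge\alpha$ is wanted, a slightly enlarged MV-predictor is preferable to a flat set with $r\ge3$. The role of the latter is to show that the lower bound is exact.

## 4 Numerical properties

The constants $V_r$ can be evaluated without simulation in two standard cases.

**Proposition 4.1** (i) *For the standard logistic density,*
$$V_{2k-1}=V_{2k}=2\sum_{j=1}^k\log\frac{j+\alpha}{j-\alpha}.$$
(ii) *For the standard normal density, $V_r\sim\alpha\sqrt{8r}$ as $r\to\infty$.*

Let $s=2$. In both cases, accuracy $O(n^{-1/2})$ requires $\lceil(d+4)/8\rceil$ intervals. As $d\to\infty$, the least volume is asymptotic to $4\alpha\log d$ for logistic noise and to $\alpha\sqrt{2d}$ for normal noise. Normal noise is therefore the more expensive, despite its lighter tails.

Table 2: The cost of accuracy $O(n^{-1/2})$ for standard logistic noise, $s=2$ and $\alpha=0.9$.

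| Dimension $d$ | 1–4 | 5–12 | 13–20 | 21–28 |
|---|---|---|---|---|
| Least number of intervals | 1 | 2 | 3 | 4 |
| Least asymptotic volume | 5.89 | 7.83 | 9.07 | 9.98 |

## 5 Appendix: Proofs

The letter $c$ denotes constants that may change from line to line. By (C1), $g$ and its derivatives are bounded and vanish at infinity, and $\int g^{(j)}=0$ for $j\ge1$. Uniformly over Borel sets $C$ and real $u$,
$$G(C+u)=\sum_{i<r}\Psi_i(C)\frac{u^i}{i!}+O(|u|^r).\tag{5.1}$$

We use two elementary facts.

*Compactness.* Every sequence $C_l\in\mathcal I_k$ has a subsequence whose endpoints converge in $[-\infty,\infty]$. Along it, $1_{C_l}\to1_C$ almost everywhere for some $C\in\mathcal I_k$. Hence $\Psi(C_l)\to\Psi(C)$ and $|C|\le\liminf|C_l|$.

*Stability of zeros.* If a $C^1$ map on $\mathbf R^r$ has an invertible derivative at a zero, then every perturbation of sufficiently small $C^1$ norm $\epsilon$ has a zero within distance $O(\epsilon)$.

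**Proof of Theorem 3.1:** (i) Define the convex function
$$v(z)=\inf\Big\{\int\phi:\ 0\le\phi\le1,\ \int\phi\,\Gamma=z\Big\}.$$
Taking Fourier transforms shows that the coordinates of $\Gamma$ are linearly independent. Choose a bounded interval $J$ with integer endpoints such that $S=\int_J\Gamma\Gamma^T$ is invertible. For large $R$, and $b$ in a small ball not depending on $R$, the functions
$$\alpha1_{[-R,R]}+1_J\,b^T\Gamma\tag{5.2}$$
take values in $[0,1]$ and are bounded away from $0$ and $1$ on $J$. Their moment vectors are $\alpha\int_{-R}^R\Gamma+Sb$, and $\alpha\int_{-R}^R\Gamma\to z_0$. So $v$ is finite near $z_0$, and hence continuous there. Clearly $v(z_0)\le V_r$.

Take $\phi$ with moment vector $z_0$ and $\int\phi<v(z_0)+\epsilon$. After mixing it with a small proportion of a function (5.2) with the same moments, we may assume that $\phi$ is bounded away from $0$ and $1$ on $J$. For small $b$, put $\phi_b=\phi+1_Jb^T\Gamma$ and
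$$C_l(b)=\bigcup_{|i|\le l^2}[\,i/l,\ y_i(b)\,],\qquad y_i(b)=\frac il+\int_{i/l}^{(i+1)/l}\phi_b.$$
The indicator of $C_l(0)$ has the same integral as $\phi$ on each of these cells. It therefore converges weak-* to $\phi$, and $\Psi(C_l(0))\to z_0$. The derivative of $\Psi(C_l(b))$ in $b$ is
$$\sum_i\Gamma(y_i(b))\int_{[i/l,(i+1)/l]\cap J}\Gamma^T,$$
which tends to $S$ uniformly. By stability of zeros, $C_l(b_l)$ is $r$-flat for large $l$ and some $b_l\to0$. Its volume is at most $\int\phi+o(1)$.

Delete degenerate intervals and merge touching ones. The points $y_i(b_l)$ from cells in $J$ remain endpoints. The values of $\Gamma$ there span $\mathbf R^r$, because the derivative above is invertible. This proves (i), and also $v(z_0)=V_r$.

(ii) Since $g'=0$ almost everywhere on $\{g=\lambda\}$, we have $\int_Mg'=\int\{(g-\lambda)_+\}'=0$. Thus $V_2=V_1$.

If $g'\ne0$ on $\{g=\lambda\}$, this set is finite and we take $M=\{g\ge\lambda\}$. The vectors $(\lambda,g')$ at a left and a right endpoint are independent, so $M$ is regular. Also $\int_Mg''=-\sum_{g(y)=\lambda}|g'(y)|<0$. Every $A$ with $G(A)=\alpha$ satisfies
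$$\int_{A\triangle M}|g-\lambda|=\lambda(|A|-|M|).$$
If $V_3=V_2$, a sequence of $3$-flat sets would therefore satisfy $|A\triangle M|\to0$. This would force $\int_Mg''=0$, a contradiction.

(iii) Let $A$ be a finite union of intervals, and let $1_A-\alpha$ change sign at exactly $j$ points, null sets being ignored. Some nonzero combination $p$ of $g,\dots,g^{(j)}$ vanishes at these points. By (P), these zeros are simple and there are no others, so $\int(1_A-\alpha)p\ne0$. Hence an $r$-flat set has at least $r$ sign changes. This proves the last assertion.

Now take $r=2k-1$. Let $\theta=(\theta_0,\dots,\theta_{2k-2})^T$ be a subgradient of $v$ at $z_0$, and put $p=\theta^T\Gamma$. By (P) and Rolle's theorem, $p=1$ at no more than $2k$ points. Let $A_k$ be the closure of the bounded set $\{p>1\}$. The subgradient inequality gives $\int_{A_k}(1-p)\ge V_r-\theta^Tz_0$. So every $r$-flat set $A$ of finite volume satisfies
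$$\int_{A\triangle A_k}|1-p|=\int_A(1-p)-\int_{A_k}(1-p)\le|A|-V_r.$$
Every minimizing sequence thus satisfies $|A\triangle A_k|\to0$. Consequently $A_k$ is $r$-flat and is the unique minimizer.

The number of its sign changes is even and lies between $2k-1$ and $2k$, so $A_k$ has exactly $k$ intervals. Then $p'$ has at least $2k-1$ zeros, and (P) implies $\theta_{2k-2}\ne0$. Since $p=1$ at all endpoints,
$$0=\int_{A_k}p'=\theta_{2k-2}\int_{A_k}g^{(2k-1)}.$$
Thus $A_k$ is $2k$-flat. It is regular because no nonzero combination of $g,\dots,g^{(2k-1)}$ vanishes at $2k$ points. Finally, $A_{k+1}$ is $(2k-1)$-flat and differs from $A_k$, so uniqueness gives $|A_{k+1}|>|A_k|$. q.e.d.

For the statistical results, note that the $d$-step transition density of the Markov chain $X_t$ is a product of $d$ factors $g_n(y_i-m_n(\cdot))$. It is bounded above, and bounded below on compact sets, uniformly in the starting point, in $m_n\in\mathcal H$ and in $n\ge4$. By Doeblin's theorem, the chain has a unique stationary law and approaches it in total variation at a uniform geometric rate. The stationary density has the same bounds. This gives the assertions about $N/n$ in Theorem 3.3.

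**Proof of Theorem 3.2:** We use the standard local perturbations of nonparametric regression (see Tsybakov 2009). The Kullback–Leibler divergence satisfies
$$P(E)\log\{1/Q(E)\}\le \mathrm{KL}(P,Q)+\log2.$$
So if $\mathrm{KL}(P_n,Q_n)=O(1)$, convergence to zero in $Q_n$-probability implies the same in $P_n$-probability.

Let $0\le K\le1$ be smooth and compactly supported, with $K(0)=1$. Put $h=n^{-1/(2s+d)}$ and
$$b_n(z)=\kappa\delta_nK\{(z-x)/h\}.\tag{5.3}$$
This function has Hölder norm at most $c\kappa$, and $nEb_n(X_1)^2\le cn\delta_n^2h^d=c$.

(i) For small $\kappa>0$, the functions $m-jb_n$, $0\le j<r$, belong to $\mathcal H$. Let $P_j$ be the corresponding laws of the data, with noise density $g$. By (C1), the transitions contribute at most $cnEb_n(X_1)^2$ to $\mathrm{KL}(P_0,P_j)$. The two laws of $X_1$ are mixtures of $d$-step transition laws. Their divergence is bounded by joint convexity, the chain rule and (C1). Hence $\mathrm{KL}(P_0,P_j)=O(1)$.

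Put $C=\widehat\Omega-m(x)$. The coverage under $P_j$ is $G(C+j\kappa\delta_n)$. It follows that, under $P_0$,
$$G(C+j\kappa\delta_n)-\alpha=o_P(\delta_n^{r-1}),\qquad 0\le j<r.$$
Apply (5.1) and invert the Vandermonde matrix $(j^i)$. This gives $\delta_n^i\{\Psi(C)-z_0\}_i=o_P(\delta_n^{r-1})$ for $i<r$, so
$$\Psi(C)\to z_0\quad\text{in probability.}\tag{5.4}$$
Now $|C|\ge v(\Psi(C))$, and $v$ is continuous at $z_0$ with value $V_r$.

(ii) With $r=2k+1$, (5.4) and compactness would give a $(2k+1)$-flat member of $\mathcal I_k$. Theorem 3.1(iii) excludes this.

(iii) and (iv) Let $P$ be the law of the data in the model $(0,g)$. Let $Q$ be their law under (3.1), with $b_n\equiv n^{-1/2}$ for (iii) and with (5.3) for (iv). The first choice is an admissible sequence.

Since $g_n(y|z)\ge g(y)/2$, the stationary process exists and $X_1$ contributes at most $d\log2$ to $\mathrm{KL}(P,Q)$. By the chi-square bound, each transition contributes at most $2Eb_n(X_1)^2\int(g_*-g)^2/g$. Thus $\mathrm{KL}(P,Q)=O(1)$.

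Let $G_*$ be the distribution with density $g_*$. Under $P$, both
$$G(\widehat\Omega)\quad\text{and}\quad G(\widehat\Omega)+b_n(x)\{G_*(\widehat\Omega)-G(\widehat\Omega)\}$$
equal $\alpha+o_P(b_n(x))$. Therefore $G_*(\widehat\Omega)\to\alpha$ in probability for every smooth density $g_*$ of compact support. As $G_*(\widehat\Omega)\le|\widehat\Omega|\sup g_*$ and $\sup g_*$ can be arbitrarily small, $|\widehat\Omega|\to\infty$ in probability.

Finally, take $2k+1$ such densities supported on disjoint compact intervals. Every member of $\mathcal I_k$ has probability $0$ or $1$ under one of them, so $\widehat\Omega$ cannot take its values in $\mathcal I_k$. q.e.d.

For Theorem 3.3, fix an admissible sequence and let $G_n$ be the distribution with density $g_n$. Put
$$\Delta_t=m_n(X_t)-\widehat m_{t-1}(X_t),\qquad \bar G(C)=\frac1N\sum_{t\in T}G_n(C-\Delta_t).$$
Then $e_t=\varepsilon_t+\Delta_t$, and both $\Delta_t$ and the event $\{t\in T\}$ are determined at time $t-1$. We use Rosenthal's inequality for martingale differences $\xi_t$ and $q\ge2$ (Hall and Heyde 1980, Theorem 2.12):
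$$E\Big|\sum\xi_t\Big|^q\le c_q\Big\{E\Big(\sum E_{t-1}\xi_t^2\Big)^{q/2}+\sum E|\xi_t|^q\Big\}.\tag{5.5}$$

**Lemma 5.1** *We have $\widehat m_n(x)-m_n(x)=O_P(\delta_n)$, $\max_{t\in T}|\Delta_t|=o_P(1)$, and*
$$\frac1N\sum_{t\in T}|\Delta_t|^r=O_P(\delta_n^r+n^{-1}\log n).$$

**Proof:** Only fits at dyadic times $l\in[\sqrt n/4,n]$ are used. For a cell $Q$ at time $l$, let $\pi_Q$ be the vector of monomials of degree less than $s$, in coordinates mapping $Q$ to the unit cube. Set $\pi_Q=0$ outside $Q$. Note that $l$ times the volume of $Q$ is of order $\delta_l^{-2}$.

Let $\mathcal E$ be the event that, for all these $l$ and $Q$:

- at most $c\delta_l^{-2}$ of $X_1,\dots,X_{2l}$ lie in $Q$;
- the least eigenvalue of $\sum_{t\le l}\pi_Q(X_t)\pi_Q(X_t)^T$ is at least $\delta_l^{-2}/c$.

The expected counts and matrices satisfy such bounds, because the stationary density is bounded above and below on $D$. Split time into $\lceil\log^2n\rceil$ residue classes. The observations in each class differ from an independent sample by less than any power of $1/n$ in total variation. Since $\delta_l^{-2}$ exceeds a fixed positive power of $n$, Bernstein's inequality and a union bound give $P(\mathcal E)\to1$ for large $c$.

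On $Q$, the function $m_n$ is within $c\delta_l$ of its Taylor polynomial, and $|E\varepsilon_t|\le cn^{-1/2}\le c\delta_l$. On $\mathcal E$, the normal equations therefore give
$$\sup_Q|\widehat m_l-m_n|\le c\delta_l+c\delta_l^2\Big\|\sum_{t\le l}\pi_Q(X_t)(\varepsilon_t-E\varepsilon_t)\Big\|.$$
Stop the sum after $c\delta_l^{-2}$ visits to $Q$, which does not change it on $\mathcal E$. By (5.5), $E(\sup_Q|\widehat m_l-m_n|^q;\mathcal E)\le c_q\delta_l^q$ for every $q\ge1$. This proves the first claim. The bound on the counts then yields
$$E\Big(\sum_{t\in T}|\Delta_t|^q;\mathcal E\Big)\le c_q\sum_l l\,\delta_l^q.$$
The right side tends to zero for large $q$. For $q=r$ it is $O(n\delta_n^r+\log n)$. q.e.d.

**Lemma 5.2** *For any sequence $\rho_n\in(0,\infty]$, with the supremum taken over intervals,*
$$\sqrt n\sup_{|I|\le\rho_n}|\widehat G(I)-\bar G(I)|=O_P\{\min(\rho_n,1)^{1/4}+n^{-1/4}\}.$$

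**Proof:** By Lemma 5.1, it suffices to bound
$$U(I)=n^{-1/2}\sum_{t\in T,\ |\Delta_t|\le1}\{1_I(e_t)-G_n(I-\Delta_t)\}.$$
The function $\sup_{|u|\le1}(g+g_*)(y+u)$ is bounded, and it is integrable because $g+g_*$ and its derivative are. Normalize it to be the density of a probability measure $\nu$. Then $G_n(I-u)\le c\nu(I)$ for $|u|\le1$, and (5.5) gives
$$EU(I)^4\le c\{\nu(I)^2+\nu(I)/n\}.$$

For $2^j\le n$, partition the line into $2^j$ intervals of equal $\nu$-measure. The expected maximum of $|U|$ over this partition is at most $c2^{-j/4}$. If $I'$ is a subinterval of a member $I$ of the finest partition, then $|U(I')|\le|U(I)|+cn^{-1/2}$.

An interval of $\nu$-measure at most $\rho$ is a disjoint union of at most two such subintervals and at most two members of each partition with $2^{-j}\le\rho$. Summing over $j$ and using $\nu(I)\le\min(c|I|,1)$ completes the proof. q.e.d.

**Proof of Theorem 3.3:** Let $\Psi^n$ be $\Psi$ with $g_n$ in place of $g$. Define a random $r\times r$ matrix by
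$$\Lambda_{ji}=\frac1N\sum_{t\in T}\frac{(j\eta-\Delta_t)^i}{i!},\qquad 0\le i,j<r.$$
By the binomial formula,
$$\Lambda=(j^i)\;W\;\mathrm{diag}(\eta^i/i!),$$
where $W$ is upper triangular with unit diagonal. The entries of $W$ are fixed multiples of the empirical moments of $\Delta_t/\eta$ of order less than $r$. They are $O_P(1)$ by Lemma 5.1, and hence so are those of $W^{-1}$. Thus row $i$ of $\Lambda^{-1}$ is $O_P(\eta^{-i})$.

Let $H(C)$ be the vector with coordinates $\bar G(C+j\eta)-\alpha$. Column $0$ of $\Lambda$ consists of ones. So (5.1), applied to $G_n$, gives
$$\Lambda^{-1}H(C)=\Psi^n(C)-z_0+\Lambda^{-1}R(C),\tag{5.6}$$
where $R(C)=O_P(\eta^r)$ uniformly in $C$, by Lemma 5.1. If $C$ is a union of intervals, the derivative of $R(C)$ with respect to an endpoint is an average of Taylor remainders of $g_n$. It too is uniformly $O_P(\eta^r)$.

*Feasibility and volume.* Choose $r$ endpoints of $A$ at which the values of $\Gamma$ are independent, and let $C$ vary by moving only these. The map $\Psi(C)-z_0$ vanishes at $A$ and has an invertible derivative there. The right side of (5.6) differs from it by $O_P(\eta)$ in $C^1$ norm.

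Put $\xi=(\widehat G-\bar G)(A)$, which is $O_P(n^{-1/2})$ by Lemma 5.2. By stability of zeros, with probability tending to one there is a set $C$, with endpoints within $O_P(\eta)$ of those of $A$, such that $\Lambda^{-1}H(C)=(-\xi,0,\dots,0)^T$. All coordinates of $H(C)$ then equal $-\xi$, so
$$\widehat G(C+j\eta)-\alpha=(\widehat G-\bar G)(C+j\eta)-(\widehat G-\bar G)(A).$$
By Lemma 5.2 with $\rho_n=\sqrt\eta$, the right side is $o_P\{1/(\sqrt n\log n)\}$. Hence $C$ is feasible in (2.2) with probability tending to one, and $|\widehat A|\le|A|+o_P(1)$.

*Accuracy.* The constraints in (2.2) and Lemma 5.2 give $H(\widehat A)=O_P(n^{-1/2})=O_P(\eta^r)$. By (5.6),
$$\{\Psi^n(\widehat A)-z_0\}_i=O_P(\eta^{r-i}),\qquad 0\le i<r.\tag{5.7}$$
Thus $G_n(\widehat A)-\alpha=O_P(\eta^r)$ and, uniformly in $u$,
$$|G_n(\widehat A+u)-G_n(\widehat A)|\le O_P(1)\,(\eta^{r-1}|u|+|u|^r).\tag{5.8}$$
Taking $u=\widehat m_n(x)-m_n(x)$ gives $\tilde\alpha-\alpha=O_P(\eta^r)$, which is the stated accuracy.

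*Normality.* If $r>1+d/(2s)$, then $\eta^r=n^{-1/2}$ and $\delta_n=o(\eta)$. Lemma 5.1 now gives $N^{-1}\sum_T|\Delta_t|^r=o_P(\eta^r)$. By (5.8), both $\tilde\alpha$ and $\bar G(\widehat A)$ equal $G_n(\widehat A)+o_P(n^{-1/2})$. The constraint for $j=0$ therefore yields
$$\tilde\alpha-\alpha=-(\widehat G-\bar G)(\widehat A)+o_P(n^{-1/2}).$$

By compactness, uniqueness of $A$ and Scheffé's lemma, any sequence in $\mathcal I_k$ with $\Psi(C_l)\to z_0$ and $\limsup|C_l|\le|A|$ satisfies $|C_l\triangle A|\to0$. So (5.7) and the volume bound imply $|\widehat A\triangle A|=o_P(1)$. This symmetric difference consists of boundedly many intervals, and Lemma 5.2 gives $\tilde\alpha-\alpha=-\xi+o_P(n^{-1/2})$.

Now $N\xi$ is a sum of bounded martingale differences whose conditional variances add up to $N\{\alpha(1-\alpha)+o_P(1)\}$. Every subsequence has a further subsequence along which $N/n$ tends in probability to a positive constant. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives (3.2). q.e.d.

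**Proof of Corollary 3.4:** The choice of $r$ gives $\delta_n^r+n^{-1/2}=O(n^{-\beta})$ and $n^{-\beta}=o(\delta_n^{r-1})$. Part (i) follows from Theorems 3.1(i), 3.2(i) and 3.3. For (ii) and (iii), apply Theorem 3.3 to the sets $A_k$, and use Theorem 3.2(ii) and (iii). q.e.d.

**Proof of Proposition 4.1:** (i) The substitution $u=(1+e^{-y})^{-1}$ maps $A_k$ to a set $B=\bigcup_{i\le k}[a_i,b_i]\subset(0,1)$. Flatness becomes $\int_Bu^j\,du=\alpha/(j+1)$ for $j<2k$. Hence, as $w\to0$,
$$\log\prod_i\frac{1-a_iw}{1-b_iw}=\int_B\frac{w\,du}{1-uw}=-\alpha\log(1-w)+O(w^{2k+1}).$$
With $t=1-w$, it follows that
$$t^\alpha\prod_i(1-a_i+a_it)-\prod_i(1-b_i+b_it)=\sum_{\gamma\in E}c_\gamma t^\gamma$$
vanishes to order $2k+1$ at $t=1$, where $E=\{j,\ j+\alpha:0\le j\le k\}$. Thus $\sum c_\gamma\gamma^j=0$ for $j\le2k$. As $E$ has $2k+2$ points, the $c_\gamma$ are proportional to the divided difference weights $\prod_{\gamma'\ne\gamma}(\gamma-\gamma')^{-1}$. Therefore
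$$\prod_i\frac{1-a_i}{1-b_i}=\Big|\frac{c_\alpha}{c_0}\Big|=\prod_{j=1}^k\frac{j+\alpha}{j-\alpha},\qquad \prod_i\frac{b_i}{a_i}=\Big|\frac{c_k}{c_{k+\alpha}}\Big|=\prod_{j=1}^k\frac{j+\alpha}{j-\alpha}.$$
The volume of $A_k$ is the sum of the logarithms of these two products.

(ii) The functions $g,\dots,g^{(r-1)}$ span the same space $\mathcal S$ as the orthonormal Hermite functions $\psi_0,\dots,\psi_{r-1}$. These satisfy $\psi_i''=(y^2-2i-1)\psi_i$ and $|\psi_i|\le1$ (Indritz 1961). For $|y|\ge R_i=\sqrt{2i+2}$, the maximum principle gives $|\psi_i(y)|\le e^{R_i-|y|}$. In particular $\|\psi_i\|_1\le2R_i+2$.

For the upper bound, put $R=\sqrt{2r}+2\log r$. The Hermite coefficients of $p\in\mathcal S$ are bounded by $\|p\|_1$, so $\int_{|y|>R}|p|\le2\|p\|_1/r$. For $r>2$ this means
$$\int_{|y|>R}|p|\le\frac2{r-2}\int_{-R}^R|p|.$$
By the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\le2/(r-2)$ and $\int_{-R}^R\chi p=\int_{|y|>R}p$ for all $p\in\mathcal S$. For large $r$, the function $\alpha(1+\chi)1_{[-R,R]}$ takes values in $[0,1]$ and has moment vector $z_0$. Hence $V_r=v(z_0)\le2\alpha R\{1+o(1)\}$.

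For the lower bound, the generating function of the Hermite polynomials gives
$$g(y-u)=c\,e^{-u^2/4}\sum_{i\ge0}\frac{(u/\sqrt2)^i}{\sqrt{i!}}\,\psi_i(y).$$
Fix $\epsilon\in(0,1)$. If $u^2\le2(1-\epsilon)r$ and $i\ge r$, the bound $i!\ge(i/e)^i$ shows that the $i$th coefficient is at most $c\{(1-\epsilon)e^\epsilon\}^{i/2}$ in absolute value. If $A$ is $r$-flat, then $1_A-\alpha$ is orthogonal to $\mathcal S$. Thus, uniformly over these $u$ and $A$,
$$|G(A-u)-\alpha|\le c\sum_{i\ge r}\sqrt i\,\{(1-\epsilon)e^\epsilon\}^{i/2}\to0.$$
It follows that
$$|A|=\int G(A-u)\,du\ge2\sqrt{2(1-\epsilon)r}\,\{\alpha-o(1)\}.$$
Letting $\epsilon\to0$ completes the proof. q.e.d.
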